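# Identification of linear models from uniformly quantized data: bias compensation without a noise model

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the identification of a nonzero finite impulse response of fixed order from $N$ uniformly quantized outputs. The bias-compensated midpoint projection of Risuleo, Bottegal, and Hjalmarsson is consistent when input and noise are white and Gaussian with known variances. We give a globally convergent iterative estimator that requires no knowledge of either distribution. For a rapidly mixing input with a smooth, positive, rapidly decaying density, its mean square error is $O(1/N)$, uniformly over all disturbances that are independent of the input and have a fixed fraction of bounded samples. For an i.i.d. input, the disturbance may also depend on the inputs that precede the regressor. For i.i.d. noise with a positive density and finite Fisher information, one further step attains the semiparametric bound. Finally, we prove that the original estimator never attains the Cramér–Rao bound, which answers a question left open by its authors.**

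***Index Terms*— System identification, quantized data, arbitrary disturbances, asymptotic efficiency.**

## I. Introduction

A quantizer reports only the interval in which a measurement lies. The simplest way to identify a linear system from such data is to replace each interval by its midpoint and apply least squares. The result is biased, because the quantization error is correlated with the input; see [2], [3] for background.

Risuleo, Bottegal, and Hjalmarsson [1] computed this bias for a uniform quantizer, a white Gaussian input, and white Gaussian noise. Removing it gives a consistent estimator [1, Theorem 17], provided that both variances are known. They left two questions open: whether consistency can be established for other input and noise distributions, and whether their estimator is efficient, as their simulations suggested.

Later work has addressed parts of this problem. When the noise distribution is known, there are asymptotically efficient recursive algorithms [4]. The method of [5] does not need the variances, but it assumes i.i.d. Gaussian regressors and noise. The preprint [6] studies a single fixed threshold under nonstationary noise of unknown distribution. For unquantized outputs, the Cramér–Rao bound can be attained without knowing the density of an i.i.d. noise [7], and a random input even permits consistent estimation under arbitrary noise [8], [9]. The latter fact rests on the additivity of the noise. A quantizer destroys this additivity, and the usual remedy is to inject dither in front of it [10].

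In statistics, the problem is a case of interval-censored regression. For an unknown error distribution there are root-$N$ consistent rank estimators [11], [12], efficient or nearly efficient estimators [13], [14], and convergent iterative schemes [15]. These results concern i.i.d. observations and impose regularity on the error distribution.

The main result of this paper, Theorem 7, is that an undithered uniform quantizer allows the rate $N^{-1/2}$ with no noise model, if the input is mixing and has a smooth, positive, rapidly decaying density. The disturbance must be independent of the input or, for an i.i.d. input, depend only on inputs older than the regressor. A positive fraction of its samples must be bounded. Otherwise it may be deterministic, nonstationary, discrete, or without moments. We are not aware of an earlier result of this kind. We then settle the efficiency question. The estimator of [1] is inefficient for all parameter values, and its loss is unbounded as the noise vanishes (Theorem 12). For i.i.d. noise with a positive density and finite Fisher information, a one-step refinement of our estimator is semiparametrically efficient (Theorem 10).

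Several ingredients are borrowed. Comparing pairs of samples with matching index is the pairwise-difference idea of [16]. The sign of a conditional covariance is used for identification in [13] and [14, Lemma 4.1]. The efficient score has the form known for binary choice [17], and its approximation by a growing set of moment conditions follows [18]. What we add is the use of the periodicity of the quantizer: we match samples modulo the quantization step. The estimating function then becomes a Fourier series whose convergence is controlled by the input alone.

Section II formulates the problem, and Section III constructs the estimating function. Section IV contains the algorithm and the main result. Section V treats efficiency, Section VI returns to the Gaussian setting of [1], and Section VII concludes. The proofs are in the Appendix.

## II. Problem formulation

We measure the output in units of the quantization step, so that the thresholds are the integers. The observed midpoints are

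$$z_k=q(U_k^Tg_0+\varepsilon_k),\qquad q(x)=\lfloor x\rfloor+\tfrac12, \tag{1}$$

where $U_k=[u_{k-1},\dots,u_{k-n}]^T$ and $g_0\in\mathbf R^n$. The order $n$ is fixed, and $U$ denotes a generic copy of $U_k$.

*Assumption 1:* The input is stationary and strongly mixing, with coefficients $\alpha(d)$ that decay faster than any power of $d$. The vector $U$ has a positive density $f_U\in C^4$. This density and its derivatives up to order four decay faster than any power of $\|x\|$.

Examples are Gaussian ARMA inputs, i.i.d. logistic inputs, and any bounded signal with this mixing rate plus independent white Gaussian noise.

*Assumption 2:* One of the following holds.

- (a) The sequence $\{\varepsilon_k\}$ is independent of the input.
- (b) The input is i.i.d. and, for each $k$, $\{u_l\}_{l\ge k-n}$ is independent of the $\sigma$-field $\mathcal G_k$ generated by $\{\varepsilon_l\}_{l\le k}$ and $\{u_l\}_{l<k-n}$.

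Case (a) includes every deterministic sequence. Case (b) includes unmodeled dynamics, and an adversary who observes the input with a delay.

*Problem 3:* Given $\{U_k,z_k\}_{k=1}^N$, estimate $g_0$ without knowing the distribution of the input or of the disturbance.

We write $\mathcal A_R=\{g:1/R\le\|g\|\le R\}$ for $R\ge1$, and $\langle j\rangle=1+|j|$. The $L^\nu$ norm of a random vector is $\|\cdot\|_\nu$. Unless stated otherwise, $\mu$ is the empirical distribution of $\varepsilon_1,\dots,\varepsilon_N$. A function $s\in C^2(\mathbf R)$ is *admissible* if $|s|$, $|s'|$, and $|s''|$ are at most $1$; an example is $\tanh$. Constants $C$ never depend on $N$, on the disturbance, or on the admissible function.

## III. Bias compensation by phase matching

### A. The limiting equation

We call $\theta_g=U^Tg \bmod 1$ the *phase* of the prediction. The function $m\mapsto q(m+c)-m$ has period one for every $c$. Hence, for a given value of the disturbance, the residual $z-U^Tg_0$ depends on $U$ only through the phase. The part of $U$ that the phase does not explain is therefore a valid instrument.

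For $g\ne0$ and a continuous $F$ of polynomial growth, let

$$P_g[F](\theta)=\frac1{\|g\|}\sum_{j\in\mathbf Z}\int_{x^Tg=\theta+j}F(x)f_U(x)\,\mathrm dS(x), \tag{2}$$

where $\mathrm dS$ is surface measure (counting measure if $n=1$). By dominated convergence, this is jointly continuous in $(g,\theta)$. The phase has the positive density $w_g=P_g[1]$, and $\mathbf E[F(U)\mid\theta_g=\theta]=P_g[F](\theta)/w_g(\theta)$. With $A_g=P_g[x]$, the instrument

$$V_g(x)=w_g(x^Tg)\,x-A_g(x^Tg) \tag{3}$$

satisfies $\mathbf E[V_g(U)\mid\theta_g]=0$. We drop the subscript when $g=g_0$, and we set

$$H(\theta)=w(\theta)^2\operatorname{Cov}(U\mid\theta).$$

This matrix is continuous in $(g_0,\theta)$. It is positive definite because the conditional law is not carried by a single hyperplane. For an admissible $s$, define

$$\Psi_c(g)=\mathbf E\big[V_g(U)\,s\big(q(U^Tg_0+c)-U^Tg\big)\big],\qquad \Psi(g)=\int\Psi_c(g)\,\mu(\mathrm dc). \tag{4}$$

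*Lemma 4:* Let Assumption 1 hold, let $g_0\in\mathcal A_R$, and let $\mu$ be any probability measure.

(i) On $\mathcal A_R$, $\Psi$ and its first two derivatives are bounded by a constant $C$. Moreover, $\Psi(g_0)=0$ and

$$\Lambda(s,\mu):=-\nabla\Psi(g_0)=\int\big[s(c+\tfrac12)-s(c-\tfrac12)\big]H(-c)\,\mu(\mathrm dc). \tag{5}$$

(ii) Let $s=\tanh$ and $\mu([-\bar\varepsilon,\bar\varepsilon])\ge\beta>0$. There is $\kappa>0$, depending only on $R$, $\bar\varepsilon$, $\beta$, and $f_U$, such that $\Lambda\succeq\kappa I$ and

$$(g_0-g)^T\Psi(g)\ge\kappa\|g-g_0\|^2,\qquad g\in\mathcal A_R. \tag{6}$$

*Proof:* See Appendix A.

### B. The estimating function

Let $K=\lceil N^{1/5}\rceil$ and $\tau_j=\min\{1,(2-|j|/K)_+\}$. The de la Vallée Poussin kernel $D(t)=\sum_j\tau_j\mathrm e^{2\pi\mathrm ijt}$ satisfies $\int_0^1|D|\le3$. We define

$$\psi_N(g)=\frac1N\sum_{k=1}^N\hat V_k(g)\,s(z_k-U_k^Tg),\qquad \hat V_k(g)=\frac1N\sum_{l=1}^ND\big((U_k-U_l)^Tg\big)(U_k-U_l). \tag{7}$$

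With $D\equiv1$ and $s(e)=e$, the equation $\psi_N=0$ would give the midpoint projection with an intercept. The kernel restricts the comparison to samples of similar phase.

For $a=(a',a'')$ and $b=(b',b'')$ in $\mathbf C\times\mathbf C^n$, write $[a,b]=a'b''-b'a''$. Set

$$\hat a_j(g)=\frac1N\sum_k(1,U_k)\,\mathrm e^{-2\pi\mathrm ijU_k^Tg},\qquad \hat b_j(g)=\frac1N\sum_k(1,U_k)\,s(z_k-U_k^Tg)\,\mathrm e^{2\pi\mathrm ijU_k^Tg}. \tag{8}$$

Expanding the kernel gives

$$\psi_N=\sum_{|j|<2K}\tau_j\,[\hat a_j,\hat b_j], \tag{9}$$

so one evaluation costs $O(nN^{6/5})$ operations. Let $a_j$ and $b_j$ be the expectations of the summands in (8) when $U_k$ is replaced by $U$ and $\varepsilon_k$ by an independent draw from $\mu$.

*Lemma 5:* Under Assumptions 1 and 2, for each $R$ and each $g_0$ there is an event $\Omega_N$, whose complement has probability at most $C_\nu N^{-\nu}$ for every $\nu$, on which the following hold for $i=0,1$:

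$$\|\nabla^i(\hat a_j-a_j)\|+\|\nabla^i(\hat b_j-b_j)\|\le C\langle j\rangle^iN^{-0.49}\qquad(\|g\|\le R,\ |j|<2K), \tag{10}$$

$$\sup_{\mathcal A_R}\|\nabla^i(\psi_N-\Psi)\|\le\eta_N:=CN^{-0.09}. \tag{11}$$

*Proof:* See Appendix B.

At the true parameter the error is much smaller. Write $e_k=z_k-U_k^Tg_0$, $\theta_k=U_k^Tg_0\bmod1$, $V_k=V(U_k)$, and

$$\bar s_\mu(\theta)=\int s\big(q(\theta+c)-\theta\big)\,\mu(\mathrm dc).$$

*Lemma 6:* Under Assumptions 1 and 2, $\|\psi_N(g_0)\|_2\le CN^{-1/2}$ uniformly over $g_0\in\mathcal A_R$. In case (a), conditionally on the disturbance,

$$\Big\|\psi_N(g_0)-\frac1N\sum_{k=1}^NV_k\big(s(e_k)-\bar s_\mu(\theta_k)\big)\Big\|_2\le CN^{-0.55}. \tag{12}$$

*Proof:* See Appendix C.

## IV. Iterative algorithm and main result

Take $s=\tanh$. By (6), $\Psi$ points toward $g_0$ everywhere except at the origin, where it is not defined. The following procedure finds a starting point from which the origin is avoided. Its output is denoted by $\hat g$.

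1. Compute $\hat v=[\hat a_0(0),\hat b_0(0)]$, the sample covariance of $U_k$ and $\tanh z_k$. If $\|\hat v\|\le N^{-1/4}$, return $0$.
2. For $r=1,\dots,\lceil\log N\rceil$, start at $\hat v/r$ and perform $\lceil\log^3N\rceil$ steps of
$$g\leftarrow g+\psi_N(g)/\log N. \tag{13}$$
If the last iterate lies in $\mathcal A_r$ and satisfies $\|\psi_N(g)\|\le1/N$, return it.
3. If no point has been returned, return $0$.

The procedure uses no prior information and takes $O(nN^{6/5}\log^4N)$ operations.

***Theorem 7:*** Let Assumptions 1 and 2 hold.

(i) Fix $R\ge1$, $\bar\varepsilon>0$, and $\beta\in(0,1]$. Let $\mathcal E$ be the event that $|\varepsilon_k|\le\bar\varepsilon$ for at least $\beta N$ indices $k\le N$. For all $N\ge3$ and $g_0\in\mathcal A_R$,

$$\mathbf E\big[\|\hat g-g_0\|^2\,\mathbf 1_{\mathcal E}\big]\le\frac CN, \tag{14}$$

where $C$ depends only on $R$, $\bar\varepsilon$, $\beta$, $n$, and the law of the input.

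(ii) If the laws of the $\varepsilon_k$ are tight, then $\hat g-g_0=O_P(N^{-1/2})$ for every $g_0\in\mathbf R^n$.

(iii) Let $g_0\neq0$, and let the disturbance be stationary, ergodic, and independent of the input, with marginal law $\mu_0$. Then

$$\sqrt N(\hat g-g_0)\Rightarrow\mathcal N\Big(0,\ \Lambda^{-1}\sum_{d\in\mathbf Z}\mathbf E[\xi_0\xi_d^T]\,\Lambda^{-1}\Big),$$

where $\Lambda=\Lambda(\tanh,\mu_0)$ and $\xi_k=V_k\big(s(e_k)-\bar s_{\mu_0}(\theta_k)\big)$.

*Proof:* See Appendix D.

Part (iii) needs no moments, density, or mixing rate for the noise. Case (b) removes the truncation error that arises when an FIR model is fitted to a longer impulse response.

*Corollary 8:* Consider a linear system with an absolutely summable impulse response, an i.i.d. input satisfying Assumption 1, and stationary noise independent of the input. Then $\hat g$ estimates the first $n$ coefficients with error $O_P(N^{-1/2})$.

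*Proof:* Include the remaining terms of the convolution in $\varepsilon_k$. This sequence is stationary, hence tight, and satisfies Assumption 2(b). ∎

*Remark 9:* The order $1/N$ in (14) is optimal for $R>1$. This follows from the van Trees inequality, even for unquantized data, with i.i.d. noise of density $\bar\varepsilon^{-1}\cos^2(\pi x/2\bar\varepsilon)$ on $[-\bar\varepsilon,\bar\varepsilon]$.

The bound cannot be uniform near the origin. With no noise, $g_0$ and $2g_0$ give the same data as long as $|2U_k^Tg_0|<1$ for all $k$. For a standard white Gaussian input and $\|g_0\|=1/(4\sqrt{\log N})$, this happens with probability tending to one. The same example shows that the input must sweep several levels.

The delay in Assumption 2(b) cannot be shortened, since a disturbance proportional to $u_{k-n}$ is indistinguishable from a change in $g_0$.

## V. Efficient estimation

Let $g_0\ne0$, and let the noise be i.i.d. with an unknown density $f$, independent of the input. Put $p(e)=\int_{e-1/2}^{e+1/2}f$, so that $\mathbf P\{z=\zeta\mid U\}=p(\zeta-U^Tg_0)$. We assume that

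$$\mathcal I=\int p'^2/p<\infty,$$

which holds whenever $f$ has finite Fisher information. With $s_0=-p'/p$, the score for $g$ is $\ell=Us_0(e)$. Define $\ell_*=(U-\mathbf E[U\mid\theta])s_0(e)$ and

$$J=\mathbf E[\ell\ell^T],\qquad J_*=\mathbf E[\ell_*\ell_*^T]. \tag{15}$$

Thus $J^{-1}$ is the Cramér–Rao bound when $f$ is known.

Let $s_1,s_2,\dots$ enumerate the admissible functions $\cos(\omega e)/(1+\omega^2)$ and $\sin(\omega e)/(1+\omega^2)$ with rational $\omega$. Put $M=\lceil\log N\rceil$ and $S=[s_1,\dots,s_M]^T$. Let $\boldsymbol\psi_N\in\mathbf R^{nM}$ stack the functions (7) for $s_1,\dots,s_M$, and set

$$\hat X_k=S(z_k-U_k^T\hat g)\otimes\hat V_k(\hat g),\qquad \hat\Gamma=\frac1N\sum_k\hat X_k\hat X_k^T,\qquad \hat{\boldsymbol\Lambda}=-\nabla\boldsymbol\psi_N(\hat g).$$

With $\hat W=\hat{\boldsymbol\Lambda}^T(\hat\Gamma+I/M)^{-1}$, the refined estimator is

$$\hat g^{\rm EF}=\hat g+(\hat W\hat{\boldsymbol\Lambda})^{-1}\hat W\boldsymbol\psi_N(\hat g). \tag{16}$$

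We keep $\hat g$ if the inverse does not exist.

***Theorem 10:*** Under Assumption 1 and the conditions of this section,

$$\sqrt N(\hat g^{\rm EF}-g_0)=J_*^{-1}\frac1{\sqrt N}\sum_{k=1}^N\ell_{*,k}+o_P(1)\Rightarrow\mathcal N(0,J_*^{-1}).$$

If $f>0$ almost everywhere, then $J_*^{-1}$ is the semiparametric bound. That is, it is the supremum of the Cramér–Rao bounds for $g$ over the finite-dimensional submodels $f(1+t^T\chi)$, where $\chi$ is bounded and $\int\chi f=0$.

*Proof:* See Appendix E.

For the input considered in [1], not knowing the noise costs very little.

*Proposition 11:* Suppose in addition that the input is zero-mean white Gaussian with variance $\lambda^2$, and let $\gamma=\lambda\|g_0\|$. Then $J_*^{-1}v=J^{-1}v$ for all $v\perp g_0$. If $\gamma\ge1/2$, then

$$J_*\succeq\big(1-200\gamma^2\mathrm e^{-4\pi^2\gamma^2}\big)J.$$

*Proof:* See Appendix F.

The loss is below $0.3\%$ once the standard deviation of the noiseless output reaches half a quantization step.

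## VI. The Gaussian bias-compensated estimate

Let the input and the noise be independent, zero-mean, white, and Gaussian, with variances $\lambda^2>0$ and $\sigma^2>0$. Let $\hat g^{\rm LS}$ be the least-squares fit of the midpoints. The estimator of [1] is the solution of

$$\big(1+B(\hat g^{\rm BC})\big)\hat g^{\rm BC}=\hat g^{\rm LS},\qquad B(g)=2\sum_{j\ge1}\mathrm e^{-2\pi^2j^2(\lambda^2\|g\|^2+\sigma^2)}. \tag{17}$$

Define

$$h(m)=\mathbf E\,q(m+\varepsilon),\qquad G=\mathbf E[UU^Th'(U^Tg_0)],\qquad Y_k=U_k\big(z_k-(1+B(g_0))U_k^Tg_0\big).$$

***Theorem 12:*** For every $g_0$, $\sqrt N(\hat g^{\rm BC}-g_0)\Rightarrow\mathcal N(0,\Sigma^{\rm BC})$, where

$$\Sigma^{\rm BC}=G^{-1}\Xi G^{-1},\qquad \Xi=\sum_{|d|<n}\mathbf E[Y_0Y_d^T]. \tag{18}$$

The matrix $\Sigma^{\rm BC}-J^{-1}$ is positive definite. For fixed $\lambda$ and $g_0\ne0$, there is $c>0$ such that, for all sufficiently small $\sigma$,

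$$\Sigma^{\rm BC}\succeq cI,\qquad J_*^{-1}\preceq(\sigma/c)I.$$

*Proof:* See Appendix G.

Thus, for $g_0\neq0$, $\hat g^{\rm EF}$ has a strictly smaller asymptotic variance than $\hat g^{\rm BC}$ in every direction orthogonal to $g_0$, although it does not know the noise. For small $\sigma$, it is better in all directions by a factor of order at least $1/\sigma$.

*Remark 13:* Formula (18) corrects the covariance stated in [1, (27)], which omits the Jacobian of (17) and the correlations between different $Y_k$. At $g_0=0$, that formula gives $\lambda^{-2}\mathbf E[z^2]\,I$, while (18) gives this matrix divided by $(1+B(0))^2$.

## VII. Conclusions

With a uniform quantizer and a sufficiently rich random input, the midpoint bias can be removed without a noise model, at the optimal rate. The Gaussian correction is never efficient, whereas one further step after phase matching attains the semiparametric bound for regular i.i.d. noise.

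The results concern a fixed order and an input with full support. We have not tracked the constants or assessed small-sample behavior numerically. Growing orders, and efficiency under colored noise, remain open.

## Appendix

### A. Proof of Lemma 4

*Smoothness.* Integrating by parts four times in $a_j$, and differentiating under the expectation in $b_j$, we obtain for $g\in\mathcal A_R$ and $i\le2$

$$\|\nabla^ia_j\|\le C\langle j\rangle^{i-4},\qquad\|\nabla^ib_j\|\le C\langle j\rangle^i. \tag{19}$$

The $a_j$ are the Fourier coefficients of $(w_g,A_g)$. These functions are therefore $C^1$ and equal to their Fourier series. Substituting the series in (4) gives

$$\Psi=\sum_{j\in\mathbf Z}[a_j,b_j],\qquad\|\nabla^i[a_j,b_j]\|\le C\langle j\rangle^{i-4}. \tag{20}$$

This proves the bounds in (i). They apply in particular to each $\Psi_c$, uniformly in $c$.

*The derivative.* Fix $c$, and let $\Phi(g,y)$ denote $\Psi_c(g)$ with $g_0$ replaced by $y$. When $y=g$, the residual is a function of $\theta_g$, so $\Phi(g,g)=0$.

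The function $t\mapsto s(q(t+c)-m)$ is a step function with jumps $s(j+\frac12-m)-s(j-\frac12-m)$ at $t=j-c$. For continuous, rapidly decaying $F$, the derivative of $y\mapsto\int_{x^Ty\ge t}F$ is $\|y\|^{-1}\int_{x^Ty=t}F\,x^T\mathrm dS$. Summing over the jumps gives $\partial_y\Phi(g,y)=P_y[F_{g,y}](-c)$, where

$$F_{g,y}(x)=V_g(x)x^T\Big[s\big(x^T(y-g)+c+\tfrac12\big)-s\big(x^T(y-g)+c-\tfrac12\big)\Big].$$

This derivative is jointly continuous in $(g,y)$. Since $\Phi(g,g_0)=\Phi(g,g_0)-\Phi(g,g)$, it follows that $\nabla\Psi_c(g_0)=-\partial_y\Phi(g_0,g_0)$. Finally, $P[Vx^T]=wP[xx^T]-AA^T=H$. Integrating over $c$ gives (5).

*The sign.* Let $s=\tanh$, $d=g_0-g\neq0$, and $t=U^Td$. By the periodicity of $q(x)-x$,

$$d^T\Psi_c(g)=\mathbf E\Big[w_g(\theta_g)\operatorname{Cov}\big(t,\ s(q(\theta_g+t+c)-\theta_g)\ \big|\ \theta_g\big)\Big].$$

The covariance of $t$ with a nondecreasing function of $t$ is nonnegative, and it is positive unless that function is almost surely constant. The conditional law of $U$ is supported on the whole union of hyperplanes in (2), where $x^Td$ is unbounded. Hence $d^T\Psi_c(g)>0$ for every $c$.

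Now let $|c|\le\bar\varepsilon$. By (5) and compactness, $-\nabla\Psi_c(g_0)$ is uniformly positive definite. Taylor's formula on $\mathcal A_{2R}$ then gives $d^T\Psi_c(g)\ge\kappa'\|d\|^2$ for $\|d\|$ below a fixed radius.

Since $U$ has a density, $\Psi_c(g)$ is jointly continuous in $(g,g_0,c)$. By compactness, the inequality extends to all $g,g_0\in\mathcal A_R$ with a smaller $\kappa'$. Integrating over $c$ proves (ii) with $\kappa=\beta\kappa'$. ∎

### B. Proof of Lemma 5

For a measurable $F$, let $\bar F(c)=\mathbf EF(U,c)$. We first show that, for $\nu\ge2$,

$$\Big\|\frac1N\sum_{k=1}^N\big(F(U_k,\varepsilon_k)-\bar F(\varepsilon_k)\big)\Big\|_\nu\le\frac{C_\nu}{\sqrt N}\sup_c\|F(U,c)\|_{2\nu}. \tag{21}$$

Denote the summands by $Z_k$. In case (b), $Z_k$ is $\mathcal G_{k+n}$-measurable and $\mathbf E[Z_k\mid\mathcal G_k]=0$. The sum splits into $n$ martingales, and Burkholder's inequality gives (21).

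In case (a), we condition on the disturbance; $F$ may then depend on the whole disturbance sequence. With $\mathcal F_k=\sigma(u_l:l<k)$, McLeish's inequality [19] states that

$$\|\mathbf E[Z_k\mid\mathcal F_{k-d}]\|_\nu\le C\alpha(d-n)^{1/(2\nu)}\|Z_k\|_{2\nu},\qquad d\ge n. \tag{22}$$

Write $Z_k=\sum_{d\ge0}\big(\mathbf E[Z_k\mid\mathcal F_{k-d}]-\mathbf E[Z_k\mid\mathcal F_{k-d-1}]\big)$. For each $d$, the terms are martingale differences in $k$. Applying Burkholder's inequality and summing over $d$ gives (21).

Take a $1/N$-net of $\{\|g\|\le R\}$ with $O(N^n)$ points. By (21) with large $\nu$, Markov's inequality, and a union bound, (10) holds on the net outside an event whose probability is smaller than any power of $1/N$. We may likewise require $N^{-1}\sum_k(1+\|U_k\|)^3\le C$. Then the derivatives of order $i+1$ of $\hat a_j$, $a_j$, $\hat b_j$, and $b_j$ are bounded by $C\langle j\rangle^{i+1}$. Moving off the net costs at most $C\langle j\rangle^iK/N$, which proves (10).

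By (9), (10), (19), and (20), the left side of (11) is at most $CK^{i+1}N^{-0.49}+CK^{i-3}\le CN^{-0.09}$. ∎

### C. Proof of Lemma 6

At $g=g_0$, write $\psi_N=T_0+T_1+T_2+T_3$, where

$$T_0=\sum\tau_j[a_j,b_j],\qquad T_1=\sum\tau_j[a_j,\hat b_j-b_j],$$

$$T_2=\sum\tau_j[\hat a_j-a_j,b_j],\qquad T_3=\sum\tau_j[\hat a_j-a_j,\hat b_j-b_j].$$

Since $\Psi(g_0)=0$, (20) gives $\|T_0\|\le CK^{-3}\le CN^{-0.6}$. By (21) with $\nu=4$, $\|T_3\|_2\le CK/N$.

Let $*$ denote convolution on the circle. The term $T_1$ is the average, centered as in (21), of

$$\big((D*w)(\theta_k)U_k-(D*A)(\theta_k)\big)s(e_k).$$

By (19), $D*w-w$ and $D*A-A$ are uniformly $O(K^{-3})$. Also $\Psi_c(g_0)=0$ for every $c$. Hence (21) gives

$$\|T_1\|_2\le CN^{-1/2},\qquad\Big\|T_1-\frac1N\sum_kV_ks(e_k)\Big\|_2\le CN^{-1/2}K^{-3}.$$

The term $T_2$ is the centered average of

$$\big(D*(A\bar s_\mu)\big)(\theta_k)-U_k\big(D*(w\bar s_\mu)\big)(\theta_k), \tag{23}$$

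where $\bar s_\mu$ is held fixed in the centering. Over one period, $q(\theta+c)-\theta$ decreases at unit speed and has one unit jump. Thus $\bar s_\mu$ has total variation at most $2$. The functions $w\bar s_\mu$ and $A\bar s_\mu$ are therefore bounded in supremum norm and in variation, uniformly in $\mu$.

*Case (a).* The Fourier coefficients of these two functions are $O(1/\langle j\rangle)$. By the Hausdorff–Young inequality, convolution with $D$ changes them by $O(K^{-1/4})$ in $L^4(0,1)$. Since $P[1+\|x\|^4]$ is bounded, (23) differs from $-V_k\bar s_\mu(\theta_k)$ by $O(K^{-1/4})$ in $L^4$. The latter variable has mean zero. Now (21) with $\nu=2$ gives (12), and also the bound on $\|\psi_N(g_0)\|_2$.

*Case (b).* Here $\mu$ depends on the input, so we bound $T_2$ uniformly in $\mu$. Convolution with $D$ multiplies the supremum and the variation by at most $3$. Integration by parts therefore gives $\|T_2\|\le C\sup_t\|Z(t)\|$, where $Z(t)$ is the centered average of $(1,U_k)\mathbf 1\{\theta_k\le t\}$.

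Split this average into $n$ i.i.d. subsequences and symmetrize with random signs. After ordering the terms by phase, Doob's inequality for the signs gives $\mathbf E\sup_t\|Z(t)\|^2\le C/N$. ∎

### D. Proof of Theorem 7

Since $\|\hat g\|\le\lceil\log N\rceil$, it suffices to prove (14) for large $N$ and on $\mathcal E\cap\Omega_N$. Here $\Omega_N$ is the event of Lemma 5 for a radius $R'$ chosen in Step 1.

*Step 1: the starting point.* By (10), $\hat v$ is within $CN^{-0.49}$ of

$$v=\int\operatorname{Cov}\big(U,\tanh q(U^Tg_0+c)\big)\,\mu(\mathrm dc).$$

The vector $v$ is bounded. The monotonicity and compactness argument of Appendix A gives $g_0^Tv\ge\kappa_1>0$ on $\mathcal E$. In particular, the procedure does not stop in its first step.

Choose a fixed integer $r_*\ge2R$ so large that $\|\hat v\|^2/r_*\le\kappa_1/2$ for large $N$. Since $g_0^T\hat v\ge3\kappa_1/4$, we have $\|\hat v/r_*-g_0\|^2\le\|g_0\|^2-\kappa_1/r_*$. Hence

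$$\|\hat v/r_*-g_0\|\le\|g_0\|-2\delta,\qquad\delta=\kappa_1/(4Rr_*). \tag{24}$$

Set $R'=\max\{r_*,1/\delta\}$. The ball of radius $\|g_0\|-\delta$ around $g_0$ lies in $\mathcal A_{R'}$. Let $\kappa$ be the constant of Lemma 4 for $R'$, and put $\Lambda_N=\Lambda(\tanh,\mu)$.

*Step 2: the root.* By Lemmas 4 and 5, on a ball of small fixed radius $\rho$ around $g_0$,

$$\|\nabla\psi_N(g)+\Lambda_N\|\le C\|g-g_0\|+\eta_N\le\kappa/2. \tag{25}$$

As $\|\psi_N(g_0)\|\le\eta_N$, the map $g\mapsto g+\Lambda_N^{-1}\psi_N(g)$ is a contraction of this ball into itself, with factor $1/2$. Its fixed point $g^\circ$ satisfies

$$\psi_N(g^\circ)=0,\qquad\|g^\circ-g_0\|\le2\|\psi_N(g_0)\|/\kappa\le2\eta_N/\kappa. \tag{26}$$

For all $g\in\mathcal A_{R'}$,

$$(g^\circ-g)^T\psi_N(g)\ge\tfrac\kappa2\|g-g^\circ\|^2,\qquad\|\psi_N(g)\|\le C\|g-g^\circ\|. \tag{27}$$

Inside the ball, this follows from (25). Outside it, (6), (11), and (26) give $(g^\circ-g)^T\psi_N(g)\ge\kappa\|g-g_0\|^2-C\eta_N$. There $\|g-g_0\|\ge\rho$ and $\psi_N$ is bounded, so (27) holds for large $N$.

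*Step 3: the iteration.* By (27), a step of (13) from a point of $\mathcal A_{R'}$ multiplies $\|g-g^\circ\|^2$ by at most

$$1-\frac\kappa{\log N}+\frac{C^2}{\log^2N}\le1-\frac\kappa{2\log N}.$$

By (24), (26), and induction, the iterates of stage $r_*$ stay within $\|g_0\|-2\delta+4\eta_N/\kappa\le\|g_0\|-\delta$ of $g_0$, hence in $\mathcal A_{R'}$. The last one is within $C\mathrm e^{-\kappa\log^2N/4}$ of $g^\circ$, and it passes both tests.

The procedure therefore stops at some stage $r\le r_*$, with $\hat g\in\mathcal A_{R'}$ and $\|\psi_N(\hat g)\|\le1/N$. By (27), $\|\hat g-g^\circ\|\le2/(\kappa N)$. Together with (26) and Lemma 6, this proves (i).

*Part (ii).* With $\beta=1/2$, Markov's inequality gives $\mathbf P(\mathcal E^c)\le2\sup_k\mathbf P\{|\varepsilon_k|>\bar\varepsilon\}$, which is small for large $\bar\varepsilon$. For $g_0\ne0$ the claim follows from (i). For $g_0=0$ we have $v=0$, so the first step returns $0$ on $\Omega_N$ for large $N$.

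*Part (iii).* From (25) and (26),

$$\hat g-g_0=\Lambda_N^{-1}\psi_N(g_0)+o_P(N^{-1/2}).$$

By the ergodic theorem and Fubini's theorem, almost surely $\Lambda_N\to\Lambda$ and $\bar s_\mu\to\bar s_{\mu_0}$ almost everywhere. The latter convergence is bounded, so $\|V(U)(\bar s_\mu-\bar s_{\mu_0})(\theta)\|_4\to0$ conditionally on the disturbance. By (12) and (21),

$$\sqrt N\psi_N(g_0)=N^{-1/2}\sum_k\xi_k+o_P(1).$$

The sequence $\xi_k$ is stationary. It is ergodic, because the product of a mixing process and an independent ergodic one is ergodic. Its conditional mean given the disturbance is zero.

Enlarge each $\mathcal F_k$ by the whole disturbance sequence. Then (22) gives $\sum_{k\ge0}\|\mathbf E[\xi_k\mid\mathcal F_0]\|_2<\infty$. By Gordin's theorem [20, Ch. 5], an adapted stationary ergodic sequence with this property obeys the central limit theorem with covariance $\sum_d\mathbf E[\xi_0\xi_d^T]$. ∎

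### E. Proof of Theorem 10

*Identities.* The residual $e$ is a function of $(\theta,\varepsilon)$, and $\theta=\frac12-e\bmod1$. Hence the law of $U$ given $e$ is its law given $\theta$, and $e$ has density $p(e)w(\frac12-e)$.

Almost everywhere, $p'(e)=f(e+\frac12)-f(e-\frac12)$, and $p'=0$ where $p=0$. A telescoping sum therefore gives $\mathbf E[s_0(e)\mid U]=0$. Moreover,

$$J_*=\int(H/w)(\tfrac12-e)\,\frac{p'(e)^2}{p(e)}\,\mathrm de\succeq c\,\mathcal I\,I, \tag{28}$$

where $c>0$ depends only on $f_U$ and $g_0$. Since $H$ is periodic and $\mathbf E[VU^T\mid\theta]=H/w$, (5) gives

$$\Lambda(s,f)=-\int s(e)H(\tfrac12-e)p'(e)\,\mathrm de=\mathbf E[Vs(e)\ell^T].$$

*Approximation of the score.* Let $X=S(e)\otimes V$, $\Gamma=\mathbf E[XX^T]$, $\boldsymbol\Lambda=\mathbf E[X\ell^T]$, and $W=\boldsymbol\Lambda^T(\Gamma+I/M)^{-1}$. The difference $\ell-\ell_*$ is a function of $e$, and $\mathbf E[V\mid e]=0$. Therefore $\boldsymbol\Lambda=\mathbf E[X\ell_*^T]$, and $W$ minimizes

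$$\mathbf E\|\ell_*-WX\|^2+\|W\|_F^2/M.$$

By uniqueness of Fourier transforms, the span of the $s_i$ is dense in $L^2$ of the law of $e$. Also $\ell_*=Vs_0(e)/w(\theta)$, and $\mathbf E[\|V\|^2\mid e]$ is bounded. Comparing the minimum with fixed finite combinations shows that

$$\|WX-\ell_*\|_2\to0,\qquad W\boldsymbol\Lambda=\mathbf E[WX\ell_*^T]\to J_*. \tag{29}$$

*Estimation errors.* Call a quantity *small* if it is $O_P(N^{-a})$ for some $a>0$. This property survives multiplication by powers of $M$. By Theorem 7, $\hat g-g_0=O_P(N^{-1/2})$. Apply Lemmas 4–6 to each $s_i$, conditionally on the noise.

First, $\Lambda(s_i,\mu)-\Lambda(s_i,f)$ is an average of bounded, centered, i.i.d. terms. Hence $\nabla\boldsymbol\psi_N+\boldsymbol\Lambda$ is small, uniformly on the segment from $g_0$ to $\hat g$.

Second, the same is true of $(\bar s_{i,\mu}-\bar s_{i,f})(\theta)$ for each $\theta$, so its fourth moment is $O(N^{-2})$. By (12) and (21),

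$$\sqrt N\boldsymbol\psi_N(g_0)=N^{-1/2}\sum_k\big(X_k-\mathbf E[X_k\mid U_k]\big)+\text{small}.$$

Third, (10) and (19) give, on $\Omega_N$ and for $g$ near $g_0$,

$$\|\hat V_k(g)-V_k\|\le C\big(N^{-0.29}+\|g-g_0\|\big)(1+\|U_k\|)^2.$$

Together with (21) and the independence of the $\varepsilon_k$, this shows that $\hat\Gamma-\Gamma$ is small. The regularized inverses have norm at most $M$, so $\hat W-W$ and $\hat W\hat{\boldsymbol\Lambda}-W\boldsymbol\Lambda$ are small too.

By (16),

$$\hat g^{\rm EF}-g_0=(\hat W\hat{\boldsymbol\Lambda})^{-1}\hat W\big[\boldsymbol\psi_N(\hat g)+\hat{\boldsymbol\Lambda}(\hat g-g_0)\big].$$

The bracket differs from $\boldsymbol\psi_N(g_0)$ by $N^{-1/2}$ times a small quantity. Given the input, the variables $W(X_k-\mathbf E[X_k\mid U_k])-\ell_{*,k}$ are independent and centered. Their second moment tends to zero by (29). This proves the expansion. The $\ell_{*,k}$ are stationary ergodic martingale differences, which gives the normal limit.

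*The bound.* The score of a scalar perturbation $\chi$ is $\mathbf E[\chi(\varepsilon)\mid z,U]$. It is a function of $e$ and belongs to

$$\mathcal T=\{t(e)\in L^2:\mathbf E[t(e)\mid\theta]=0\}.$$

Suppose that $t\in\mathcal T$ is orthogonal to all these scores. Then $\mathbf E[t(e)\mid\varepsilon]$ is constant. As $f>0$, the function

$$c\mapsto\int_{c-1/2}^{c+1/2}t(e)\,w(\tfrac12-e)\,\mathrm de$$

is constant. Differentiation shows that $t$ is periodic. It is thus a function of $\theta$, hence zero. The scores are therefore dense in $\mathcal T$.

The components of $\ell-\ell_*$ lie in $\mathcal T$, and those of $\ell_*$ are orthogonal to $\mathcal T$. In a submodel, the information for $g$ is the covariance of $\ell$ after subtracting its projection on the nuisance scores. It is at least $J_*$ and, by density, comes arbitrarily close to $J_*$. ∎

### F. Proof of Proposition 11

Let $m=U^Tg_0\sim\mathcal N(0,\gamma^2)$. The component of $U$ orthogonal to $g_0$ is centered and independent of $(m,\varepsilon)$. Hence $J$ and $J_*$ both equal $\lambda^2\mathbf E[s_0^2]\,I$ on $g_0^\perp$. Along $g_0$, their eigenvalues are proportional to $\mathbf E[\mathbf E[m^2\mid\theta]s_0^2]$ and $\mathbf E[\operatorname{Var}(m\mid\theta)s_0^2]$, respectively.

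Differentiating the Gaussian density gives $\mathbf E[m\mid\theta]=-\gamma^2w'/w$ and $\mathbf E[m^2\mid\theta]=\gamma^2+\gamma^4w''/w$. The relative loss is thus at most

$$\max_\theta\frac{\gamma^2w'^2}{w\,(w+\gamma^2w'')},\qquad w(\theta)=1+2\sum_{j\ge1}\mathrm e^{-2\pi^2j^2\gamma^2}\cos2\pi j\theta.$$

For $\gamma\ge1/2$, we have $w\ge0.985$, $\gamma^2|w''|\le0.143$, and $|w'|\le12.6\,\mathrm e^{-2\pi^2\gamma^2}$. The bound follows. ∎

### G. Proof of Theorem 12

*The limit.* We have $h'(m)=\sum_jf(j-m)>0$. By Gaussian integration by parts and Poisson summation,

$$T(g):=(1+B(g))g=\lambda^{-2}\mathbf E[Uh(U^Tg)].$$

The Jacobian of $T$ is positive definite everywhere and $T(g)-g$ is bounded, so $T$ is a diffeomorphism. Its Jacobian at $g_0$ is $\lambda^{-2}G$. Furthermore,

$$\hat g^{\rm LS}-T(g_0)=\Big(\sum_kU_kU_k^T\Big)^{-1}\sum_kY_k,$$

where the $Y_k$ are centered and $(n-1)$-dependent. The central limit theorem and the delta method give (18).

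*Strict inefficiency.* Let $m=U^Tg_0$ and $\tilde z=z-h(m)$. Then $Y_k$ is the sum of $U_k\tilde z_k$ and a function of the input. Given the input, the $U_k\tilde z_k$ are independent and centered. Hence $\Xi\succeq\mathbf E[UU^T\tilde z^2]$.

Differentiating $h(m)=\sum_\zeta\zeta\,p(\zeta-m)$ gives $h'(m)=\mathbf E[\tilde zs_0(e)\mid U]$, so $G=\mathbf E[U\tilde z\,\ell^T]$. Therefore

$$\Sigma^{\rm BC}-J^{-1}\succeq\mathbf E\Big[\big(G^{-1}U\tilde z-J^{-1}\ell\big)\big(G^{-1}U\tilde z-J^{-1}\ell\big)^T\Big].$$

Suppose that the right side annihilates some $v\ne0$. Then $(v^TG^{-1}U)\tilde z=(v^TJ^{-1}U)s_0(e)$ almost surely. We have $v^TJ^{-1}U\neq0$ almost surely, and every midpoint has positive conditional probability. Hence, for some $m$, the map $\zeta\mapsto s_0(\zeta-m)$ is affine on $\mathbf Z+\frac12$.

For Gaussian noise, $\sigma^2s_0(e)=\mathbf E[\varepsilon\mid|\varepsilon-e|\le\frac12]$. Thus $\sigma^2s_0(e)-e$ tends to $-\frac12$ as $e\to\infty$ and to $\frac12$ as $e\to-\infty$. No affine function has these two limits, which is a contradiction.

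*Small noise.* As $\sigma\to0$, $p(\frac12-\sigma)-p(\frac12+\sigma)$ has a positive limit. Since $p\le1$, the Cauchy–Schwarz inequality on $[\frac12-\sigma,\frac12+\sigma]$ gives $\mathcal I\ge c/\sigma$. Then (28) gives the bound on $J_*^{-1}$.

The matrix $G=\int P[xx^T](-c)f(c)\,\mathrm dc$ is bounded uniformly in $\sigma$. By dominated convergence, $\Xi$ is continuous at $\sigma=0$. It remains to show that $\Xi\succ0$ when $\sigma=0$.

Fix $v\neq0$, and condition on all inputs whose time index is not a multiple of $n$. Each $Y_k$ involves exactly one of the remaining inputs, so $\sum_kv^TY_k$ splits into conditionally independent blocks. With $Z=\sum_{k=1}^nv^TY_k$, this gives

$$v^T\Xi v\ge n^{-1}\mathbf E\operatorname{Var}(Z\mid u_l,\ l\ne0).$$

Choose $k$ such that the $k$th entry of $g_0$ is nonzero. As $u_0$ varies, $U_k^Tg_0$ crosses $1$, and there $v^TY_k$ jumps by $\pm v^TU_k$. For almost all values of the other inputs, this jump is nonzero. No other term jumps at the same point, because distinct shifts of $g_0$ are not proportional. So the piecewise polynomial $Z$ is not constant in $u_0$, and $v^T\Xi v>0$. ∎

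## References

[1] R. S. Risuleo, G. Bottegal, and H. Hjalmarsson, "Identification of linear models from quantized data: a midpoint-projection approach," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[2] L. Y. Wang, G. G. Yin, J.-F. Zhang, and Y. Zhao, *System Identification with Quantized Observations*. Birkhäuser, 2010.

[3] F. Gustafsson and R. Karlsson, "Statistical results for system identification based on quantized observations," *Automatica*, vol. 45, 2009.

[4] Y. Wang, Y. Zhao, and J.-F. Zhang, "Asymptotically efficient quasi-Newton type identification with quantized observations under bounded persistent excitations," arXiv:2309.04984.

[5] X. Liu, Y. Wang, and Y. Zhao, "A unified recursive identification algorithm with quantized observations based on weighted least-squares type criteria," arXiv:2502.20085.

[6] "Binary identification of FIR systems under nonstationary noise with unknown distributions," arXiv:2612.39257.

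[7] Z. Liu and B. Mu, "Asymptotically efficient finite impulse response system identification without noise knowledge," arXiv:2611.34039.

[8] A. V. Goldenshluger and B. T. Polyak, "Estimation of regression parameters with arbitrary noise," *Math. Methods Statist.*, vol. 2, 1993.

[9] O. Granichin, "Linear regression and filtering under nonstandard assumptions (arbitrary noise)," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[10] J. Chen, M. K. Ng, and D. Wang, "Quantizing heavy-tailed data in statistical estimation: (near) minimax rates, covariate quantization, and uniform recovery," arXiv:2212.14562.

[11] A. K. Han, "Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator," *J. Econometrics*, vol. 35, 1987.

[12] R. P. Sherman, "The limiting distribution of the maximum rank correlation estimator," *Econometrica*, vol. 61, 1993.

[13] G. Li and C.-H. Zhang, "Linear regression with interval censored data," *Ann. Statist.*, vol. 26, 1998.

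[14] P. Groeneboom and K. Hendrickx, "Current status linear regression," *Ann. Statist.*, vol. 46, 2018; arXiv:1601.00202.

[15] S. Khan, X. Lan, E. Tamer, and Q. Yao, "Estimating high dimensional monotone index models by iterative convex optimization," arXiv:2110.04388.

[16] B. E. Honoré and J. L. Powell, "Pairwise difference estimators for nonlinear models," in *Identification and Inference for Econometric Models*. Cambridge University Press, 2005.

[17] S. R. Cosslett, "Efficiency bounds for distribution-free estimators of the binary choice and the censored regression models," *Econometrica*, vol. 55, 1987.

[18] W. K. Newey, "Adaptive estimation of regression models via moment restrictions," *J. Econometrics*, vol. 38, 1988.

[19] D. L. McLeish, "A maximal inequality and dependent strong laws," *Ann. Probab.*, vol. 3, 1975.

[20] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
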